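# On the estimation of the functional Weibull tail-coefficient from noisy curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the conditional Weibull tail-coefficient $\theta(x)$ when the Hilbert-valued covariate is observed either in Gaussian white noise of fixed known level, or at $m$ random points with centred errors of unknown distribution. White noise makes the tail-coefficient given the observed curve constant. We show that $\theta(x)$ can nevertheless be recovered by a kernel estimator with polynomial weights, and we prove matching lower bounds when one coordinate of the covariate is independent of the others and has a regular density. For bounded curves with large enough small ball probabilities, Lipschitz dependence on the covariate and a second-order parameter $\rho\in(-1,0)$, the minimax rate in white noise is $((\log\log n)^3/\log n)^{|\rho|}$. This is within a power of $\log\log n$ of the best rate possible without noise. With $m\to\infty$ points per curve, $m\le\log n/\log\log n$, and errors allowed to be as large as the curves, the rate is $((\log m)^2/m)^{|\rho|}$. In white noise, we also find the exact exponent of $\log n$ under Hölder dependence for uniform and Gaussian random series, including Brownian motion.

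**Keywords** – Conditional Weibull tail-coefficient, errors in variables, functional data, minimax rates.

**AMS Subject classifications** – 62G32, 62G05, 62C20, 62R10.

## 1 Introduction

A distribution has a Weibull tail when its cumulative hazard function $H=-\log(1-F)$ satisfies
$$\lim_{y\to\infty}H(ty)/H(y)=t^{1/\theta}\quad\text{for all }t>0,$$
for some $\theta>0$, called the Weibull tail-coefficient. Gaussian and gamma distributions are examples. Estimators of $\theta$ are usually built on the largest observations [5, 9]. Their rates of convergence are logarithmic, and this cannot be avoided under a second-order condition alone [1, 16].

When a covariate $X$ is recorded with the response $Y$, the coefficient becomes a function $\theta(x)$. Finite-dimensional covariates are treated in [4], and censored responses in [20]. Gardes and Girard [8] consider the case where $X$ is a curve. Under Lipschitz conditions and a condition on small ball probabilities, their kernel estimator converges essentially at the rate $(\log n)^{\rho}$, where $\rho\ge-1$ is the second-order parameter.

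These works assume that $X$ is observed exactly, whereas curves are recorded on finite sets of points and with errors. For extremes, this matters greatly. A noisy record is compatible with many true curves, and those with the heaviest tails produce almost all large responses. With any positive level of white noise, the Weibull tail-coefficient of $Y$ given the record does not depend on the record (Proposition 1). It is therefore unclear whether $\theta(x)$ can still be estimated at a rate comparable to that of [8].

We show that it can, and we determine the cost of the noise. For bounded covariates and Lipschitz dependence, under the conditions on the law of $X$ in Corollary 1, white noise multiplies the rate $(\log n)^\rho$ by a factor of exact order $(\log\log n)^{3|\rho|}$. The same rate is attained with only $\log n/\log\log n$ noisy points per curve. For Gaussian covariates or Hölder dependence, new exponents appear (Corollary 2).

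We know of no earlier rate for a conditional tail parameter with a continuous covariate measured with error. Mean regression with such errors is studied in [6], and in Banach spaces in [10]. The gain from a bounded support in density deconvolution is shown in [14]. Errors on the response in extreme-value analysis, as in [22], are a different problem.

Several of our tools are borrowed. Unbiased estimation of polynomials [18] and moment matching are used as in [13, 19, 21]. The kernel involves a fast decreasing polynomial in the sense of Ivanov and Totik [11], and an eigenvalue problem due to Lasserre [12], analysed with needle polynomials in [17]. The use of quantiles of widely separated orders follows de Valk [3].

The estimator and the upper and lower bounds are presented in Section 2. Explicit minimax rates are derived in Section 3. All proofs are in Section 4.

## 2 Main results

Let $(X,Y)\in E\times\mathbb R$, where $E$ is a separable Hilbert space with orthonormal basis $(e_j)$. A point $x\in E$ is fixed throughout, and $\varphi_x(h):=\mathbb P(\|X-x\|\le h)$. The conditional survival function $\bar F(\cdot|x')$ is continuous, and strictly decreasing where it is less than one. Its inverse is denoted by $q(\cdot|x')$, and $H:=-\log\bar F$. As in [8], we consider the model
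$$q(e^{-t}|x')=c(x')\,t^{\theta(x')}\exp\left\{\int_1^t\frac{\varepsilon(u|x')}{u}\,du\right\},\qquad t\ge1,\tag{1}$$
with $\varepsilon(\cdot|x')$ continuous. Fix $s\in(0,1]$, $\rho\in[-1,0)$ and $M\ge2$. Let $\mathcal C$ be the class of models (1) such that, for all $t\ge1$ and $x',x''\in E$:

**(A.1)** $|\log c(x')|\le M$, $\ 1/M\le\theta(x')+\varepsilon(t|x')\le M$ and $|\varepsilon(t|x')|\le Mt^\rho$.

**(A.2)** $|\log q(e^{-t}|x')-\log q(e^{-t}|x'')|\le M(1+\log t)\|x'-x''\|^s$.

Under (A.1), the Lipschitz conditions of [8], Corollary 1, for the Hilbert norm imply (A.2) with $s=1$, up to the value of $M$.

We observe $n$ independent copies $(W_i,Y_i)$ of $(W,Y)$, where $W$ is a record of $X$ of one of two types.

**(W)** *White noise.* $W=(\langle X,e_j\rangle+\sigma\xi_j)_j$, where $\sigma>0$ is fixed and known, and the $\xi_j$ are independent standard Gaussian variables, independent of $(X,Y)$.

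**(S)** *Sparse sampling.* $E=L^2([0,1])$, the basis is uniformly bounded, and $W=(S_l,X(S_l)+\xi_l)_{l\le m}$ with $m=m_n\to\infty$. Given $(X,Y)$, the pairs $(S_l,\xi_l)$ are independent and $S_l$ is uniform on $[0,1]$. Given $(X,Y,S_l)$, the error $\xi_l$ has mean zero and variance at most $\sigma^2$. Its conditional law is otherwise arbitrary and unknown.

For a fixed law of $X$, the minimax risk is
$$\mathcal R_n:=\inf_{\tilde\theta_n}\ \sup\ \mathbb E|\tilde\theta_n-\theta(x)|,$$
where the supremum is over $\mathcal C$ and, in scheme (S), over the error laws. The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the model in this supremum.

The first result shows that $W$ cannot simply be used in place of $X$.

**Proposition 1.** *Suppose (A.1) holds in scheme (W). Then, almost surely,*
$$\lim_{y\to\infty}\frac{\log(-\log\mathbb P(Y>y|W))}{\log y}=\frac1{\operatorname{ess\,sup}\theta(X)}.$$

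The covariate is assumed to be bounded ($\tau=0$) or sub-Gaussian ($\tau=1/2$), and to be approximable in the basis. Let $\Pi_D$ be the projection on $e_1,\dots,e_D$, with $\Pi_0=0$.

**(A.3)** There are $\tau\in\{0,1/2\}$, $C_0\ge1$ and $b_0\in(0,1]$ such that, for all $p\ge1$ and $D\ge0$,
$$\big(\mathbb E\|(I-\Pi_D)(X-x)\|^p\big)^{1/p}\le C_0\,p^\tau(1+D)^{-b_0}.$$

The rates are expressed in terms of
$$N:=\frac{\log n}{\log\log n}\ \text{ in (W)},\qquad N:=m\wedge\frac{\log n}{\log\log n}\ \text{ in (S)},\qquad L:=\log N,$$
and of the exponent $\nu\le s\wedge|\rho|$ defined by
$$\frac1\nu=\frac1s+\frac1{|\rho|}-1.\tag{2}$$
For a small constant $\kappa\in(0,1/4]$, set
$$k=\lfloor\kappa N\rfloor,\qquad D=\lceil N^{3/b_0}\rceil\wedge\dim E,\qquad\eta=N^{-N/10},\qquad R=eC_0(NL^2)^\tau,$$
$$t_n=\left(\frac{\kappa^2N^{1-\tau}}{L^{1+2\tau+1/s}}\right)^{\nu/|\rho|},\qquad h=(t_n^\rho/L)^{1/s},\qquad\lambda=8M^2t_nL.$$

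Let $U=(\langle X-x,e_j\rangle)_{j\le D}$. For any polynomial $A$ on $\mathbb R^D$ of degree at most $4k$, there is a statistic $\tilde A(W)$, linear in $A$, such that
$$\mathbb E(\tilde A(W)|X,Y)=A(U).\tag{3}$$
In scheme (W), it is the expectation of $A((U_j+\sigma\xi_j+\mathrm i\sigma\xi_j')_{j\le D})$ with respect to an independent copy $\xi'$ of $\xi$. Then (3) follows from the rotation invariance of $\xi_j+\mathrm i\xi_j'$. In scheme (S), the monomial $u_{j_1}\cdots u_{j_d}$, $j_1\le\dots\le j_d$, is mapped to $\prod_{l\le d}(X(S_l)+\xi_l-x(S_l))e_{j_l}(S_l)$. We write $\hat{\mathbb E}A:=n^{-1}\sum_i\tilde A(W_i)$.

The kernel is a product of two polynomials. The first one concentrates the law of $X$ near $x$. Let $\|P\|$ be the Euclidean norm of the coefficients of a polynomial $P$ on $\mathbb R^D$, and let $\hat P$ maximize
$$\hat{\mathbb E}(P^2)\big/\big\{\hat{\mathbb E}(|u|^2P^2)+\eta\|P\|^2\big\}$$
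over $\deg P\le k$, $\|P\|=1$. This is a generalized eigenvalue problem. Its population version defines the localization radius $r_n$:
$$r_n^2:=\inf_{\deg P\le k}\frac{\mathbb E(|U|^2P^2(U))+\eta\|P\|^2}{\mathbb EP^2(U)}.$$

The second polynomial suppresses the neighbouring curves with heavier tails. For an integer $l\ge1$, let $\Phi_l(u)=\sin^2(l\arcsin u)/(lu)^2$, which is an even polynomial of degree $2(l-1)$. Put $v_i=2^{1-i}R$, let $I$ be the first index with $v_I\le h$, and define
$$Q(u)=\prod_{i=1}^I\left(\frac{1+\Phi_{2^i}(u/R)}2\right)^{\lceil5\lambda v_i^s\rceil}.\tag{4}$$
With $K(u):=\hat P^2(u)Q(|u|)$, the estimators are
$$\hat{\bar F}_n(y|x)=\frac{\sum_i\tilde K(W_i)\mathbb I\{Y_i>y\}}{\sum_i\tilde K(W_i)},\qquad\hat q_n(\alpha|x)=\inf\{y:\hat{\bar F}_n(y|x)\le\alpha\},$$
$$\hat\theta_n(x)=\frac{\log\hat q_n(e^{-2t_n}|x)-\log\hat q_n(e^{-t_n}|x)}{\log2}.\tag{5}$$
The value (5) is truncated to $[1/M,M]$, and is set to 1 if some step is undefined. The law of $X$ is used only through the constants in (A.3).

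**Theorem 1.** *Suppose (A.3) holds in scheme (W) or (S), and $\kappa$ is small enough in terms of $s,M,C_0,b_0$. Then, for $n$ large enough, uniformly over $\mathcal C$ and the error laws,*
$$\mathbb E|\hat\theta_n(x)-\theta(x)|\le C\,(t_n^\rho+Lr_n^s).$$

The first term equals $N^{-(1-\tau)\nu}$ up to a power of $L$. It is of exact order $(L^2/N)^{|\rho|}$ when $\tau=0$ and $s=1$.

The exponent (2) can be understood as follows, ignoring logarithms. At the level $e^{-t}$, a curve at distance $u$ from $x$ may be $\exp(tu^s)$ times more likely to produce an exceedance. For a bounded covariate, cancelling this factor at distances $u\ge h$ takes a polynomial of degree $th^{s-1}$. Only degrees up to $N$ can be estimated. Minimizing $t^\rho+h^s$ under this constraint gives $N^{-\nu}$.

As a benchmark, we record two bounds which hold without noise. They adapt the two-point arguments of [16] and [15].

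**Proposition 2.** *For any law of $X$, even if $X$ is observed exactly, $\mathcal R_n\ge c(\log n)^\rho$. Moreover, $\mathcal R_n\ge cv^s$ for all $v\in(0,1]$ such that $n\varphi_x(v)\le1/2$.*

The lower bound due to the noise requires one regular coordinate.

**(A.4)** $V:=\langle X-x,e_1\rangle$ is independent of $(\langle X,e_j\rangle)_{j\ge2}$. If $\tau=0$, it has a density $f$ which is positive and continuously differentiable near 0. If $\tau=1/2$, it has a Gaussian density $f$.

**Theorem 2.** *Suppose (A.4) holds. Consider scheme (W), or scheme (S) with $\tau=0$, $m\le\log n/\log\log n$ and $\sup_{[0,1]}|X|\le\sigma$ almost surely. Then, for $n$ large enough,*
$$\mathcal R_n\ge cL^{-C}N^{-(1-\tau)\nu}.$$
*If moreover $\tau=0$ and $s=1$, then $\mathcal R_n\ge c(L^2/N)^{|\rho|}$.*

In scheme (S), the two models built in the proof give exactly the same law to $(W,Y)$. Under these conditions on $X$, the coefficient $\theta(x)$ is therefore not identifiable for any fixed large $m$.

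## 3 Examples

To apply Theorem 1, it remains to bound $r_n$. We consider the two usual types of small ball behaviour ([7], Chapter 13), and random series
$$X=\sum_{j\ge1}a_jZ_je_j,\qquad x=\sum_{j\ge1}a_jz_je_j,\qquad a_j\asymp j^{-b-1/2},\quad b>0,\tag{6}$$
with independent $Z_j$. In a *uniform series*, the $Z_j$ are uniform on $[-1,1]$ and $|z_j|<1$. In a *Gaussian series*, they are standard Gaussian and $z_j^2\le C\log(j+1)$. The conditions on $x$ hold for almost every realization of $X$. By Minkowski's inequality, (A.3) holds with $\tau=0$ and $\tau=1/2$ respectively, and (A.4) clearly holds.

**Proposition 3.** *Suppose (A.3) holds and $n$ is large enough.*

*(i) If $\varphi_x(v)\ge cv^p$ on $(0,1]$ for some $p>0$, then $r_n\le CLN^{-(1-\tau)}$.*

*(ii) If $\varphi_x(v)\ge c\exp(-Cv^{-\gamma})$ on $(0,1]$ for some $\gamma>0$, then $r_n\le CN^{-(1-\tau)/(1+\gamma)}$.*

*(iii) For a uniform or Gaussian series, $r_n\le L^CN^{-\min(b,1-\tau)}$.*

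In the bounded Lipschitz case, the bounds of Section 2 then agree up to constants.

**Corollary 1.** *Let $s=1$ and $\rho\in(-1,0)$, and suppose (A.3) and (A.4) hold with $\tau=0$. Suppose that $X$ falls under Proposition 3(i), under (ii) with $(1+\gamma)|\rho|<1$, or under (iii) with $b>|\rho|$. Then, in scheme (W),*
$$\mathcal R_n\asymp\left(\frac{(\log\log n)^3}{\log n}\right)^{|\rho|}.$$
*In scheme (S), if $m\le\log n/\log\log n$ and $\sup_{[0,1]}|X|\le\sigma$ almost surely,*
$$\mathcal R_n\asymp\left(\frac{(\log m)^2}m\right)^{|\rho|}.$$
*Both rates are attained by estimator (5).*

By Proposition 2, observing the curves exactly could improve the first rate by a factor of order $(\log\log n)^{3|\rho|}$ at most. This holds for every fixed $\sigma$, although no individual curve can be reconstructed consistently.

**Corollary 2.** *Consider a uniform ($\tau=0$) or Gaussian ($\tau=1/2$) series in scheme (W). For all $s\in(0,1]$, $\rho\in[-1,0)$ and $b>0$, the risk $\mathcal R_n$ and the maximal risk of (5) are both, up to powers of $\log\log n$, equal to*
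$$(\log n)^{-\min\{sb,\,(1-\tau)\nu\}}.$$

Brownian motion in its Karhunen–Loève basis corresponds to $b=\tau=1/2$. The rate is then $(\log n)^{-\nu/2}$, which is $(\log n)^{\rho/2}$ under Lipschitz dependence.

These results are asymptotic, and no claim is made about moderate sample sizes. Models with $\rho<-1$ are covered by Theorem 1 with $\rho=-1$, but their minimax rate is not determined here.

## 4 Proofs

### 4.1 Preliminary results

The first lemma controls the oscillations of the conditional survival function on the exponential scale.

**Lemma 1.** *Suppose (A.1) and (A.2) hold. Let $T\ge e$, $y=q(e^{-T}|x)$ and $\Delta=M^2(1+\log T)\|x'-x\|^s$. Then $\bar F(y|x')\le e^{-T+T\Delta}$. If $\Delta\le1$, then also $\bar F(y|x')\ge e^{-T-2T\Delta}$.*

**Proof of Lemma 1.** The first bound is trivial if $\Delta>1$, so let $\Delta\le1$. Put $G(z|x')=\log q(\exp(-e^z)|x')$ and $z=\log T\ge1$. Since $\partial_zG\ge1/M$, condition (A.2) gives $G(z-\Delta|x')\le G(z|x)\le G(z+\Delta|x')$. Hence $Te^{-\Delta}\le H(y|x')\le Te^\Delta$, and both bounds follow. ∎

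We use two elementary facts on polynomials. First, for $u\in[0,1]$,
$$(1-3l^2u^2)_+\le\Phi_l(u)\le\min\{1,(lu)^{-2}\}.\tag{7}$$
Indeed, with $a=\arcsin u\le\pi u/2$, the ratio $\sin(la)/(l\sin a)$ is the average of $\cos((l-1-2j)a)$ over $0\le j<l$. It is thus at most 1 in absolute value, and at least $1-l^2a^2/2$.

Second, let $|A|_1$ be the sum of the absolute values of the coefficients of $A$. This norm is submultiplicative. If a univariate $A$ has degree at most $d$ and $|A|\le1$ on $[0,1]$, Bernstein's growth inequality gives $|A|\le6^d$ on the unit circle. By Cauchy's estimates,
$$|A|_1\le(d+1)6^d.\tag{8}$$

**Lemma 2.** *Let $0<h\le R$ and $\lambda h^s\ge1$. The polynomial (4) has degree at most $C\lambda Rh^{s-1}\log(4R/h)$ and, for $u\in[0,R]$,*
$$\exp(-C\lambda u^s)\le Q(u)\le\min\{1,\exp(\lambda h^s-\lambda u^s)\},$$
*where $C$ depends only on $s$.*

**Proof of Lemma 2.** Since $v_i>h/2$, the $i$th exponent in (4) is at most $7\lambda v_i^s$. The $i$th base has degree at most $4R/v_i$, and $I\le\log_2(4R/h)$. This gives the degree bound.

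On $[0,R]$, each base lies in $[1/2,1]$, so $Q\le1$. If $u\in[h,R]$, choose $i$ with $v_i\le u\le2v_i$. By (7), the $i$th base is at most $5/8$, so $Q(u)\le(5/8)^{5\lambda(u/2)^s}\le e^{-\lambda u^s}$.

Finally, $-\log a\le2(1-a)$ on $[1/2,1]$. Together with (7), this yields
$$-\log Q(u)\le7\lambda\sum_iv_i^s\min(1,12u^2/v_i^2)\le C\lambda u^s,$$
by summing one geometric series over $v_i\le u$ and another over $v_i>u$. ∎

The next lemma shows that all polynomials of degree at most $4k$ are estimated accurately. Let $J\le(D+1)^{4k}$ be the number of monomials of such degree. If $\kappa$ is small enough in terms of $b_0$, then, for any fixed $C$ and large $n$,
$$\max\{4J,\ D,\ (CN)^{2k},\ (k+1)(6D)^k\}\le\eta^{-1/4}.\tag{9}$$

**Lemma 3.** *Suppose (A.3) and (9) hold. There is an event $\Omega_n$ of probability at least $1-\eta$ on which, for all polynomials $A$ of degree at most $4k$,*
$$\sup_{y\ge-\infty}\left|\frac1n\sum_{i=1}^n\tilde A(W_i)\mathbb I\{Y_i>y\}-\mathbb E\big(A(U)\bar F(y|X)\big)\right|\le\eta^3|A|_1.$$
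*Moreover, $(\mathbb EA^2(U))^{1/2}\le\eta^{-1/4}|A|_1$.*

**Proof of Lemma 3.** By linearity, it suffices to treat monomials. If $A$ is a monomial of degree $d\ge1$, then $\mathbb E\tilde A^2(W)\le(Cd)^d$. In scheme (W), this follows from Jensen's and Hölder's inequalities, since $|U_j|+\sigma|\xi_j|+\sigma|\xi'_j|$ has $L^{2d}$-norm at most $C\sqrt d$. In scheme (S), conditional independence gives $\mathbb E\tilde A^2(W)\le C^d\,\mathbb E(\|X-x\|^2+\sigma^2)^d$, and (A.3) applies.

Thus $(\mathbb E\tilde A^2(W))^{1/2}\le\eta^{-1/4}$ for every monomial. In view of (3), this proves the last claim.

By symmetrization, and Doob's inequality applied after ordering the $Y_i$, the supremum in the statement has expectation at most $4\eta^{-1/4}n^{-1/2}$ for each monomial. Since $n\ge N^N=\eta^{-10}$, Markov's inequality and a union bound give $\mathbb P(\Omega_n^c)\le4J\eta^{-1/4}\eta^5\eta^{-3}\le\eta$. ∎

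Lemma 4 will be used to bound $r_n$.

**Lemma 4.** *Let $Z\ge0$ satisfy $(\mathbb EZ^p)^{1/p}\le C_1p^\tau$ for all $p\ge1$, where $C_1\ge1$. Let $d\ge1$ be an integer and $v\in(0,1]$, with*
$$vd^{1-\tau}\ge32C_1\log\frac1{v\,\mathbb P(Z\le v)}.$$
*There is a nonzero even polynomial $A$ of degree at most $d$ such that $\mathbb E(Z^2A^2(Z))\le Cv^2\,\mathbb EA^2(Z)$ and $|A|_1^2\le C^d\,\mathbb EA^2(Z)$, where $C$ depends only on $C_1$.*

**Proof of Lemma 4.** Let $R'=64C_1d^\tau$, $l=\lfloor R'/(4v)\rfloor$, $j=\lfloor d/(2l)\rfloor$ and $A(u)=\Phi_l^j(u/R')$. By (7), $A^2\ge2^{-j}$ on $[0,v]$ and $A^2\le16^{-j}$ on $[16v,R']$. For $u>R'$, Chebyshev's extremal property gives $|A(u)|\le(2u/R')^d$. By the Cauchy–Schwarz inequality, $\mathbb E(Z^2A^2(Z)\mathbb I\{Z>R'\})\le4C_1^216^{-2d}$. Consequently,
$$\mathbb E(Z^2A^2(Z))\le256v^2\,\mathbb EA^2(Z)+6C_1^216^{-j},\qquad\mathbb EA^2(Z)\ge2^{-j}\,\mathbb P(Z\le v).$$
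Since $j+1\ge vd^{1-\tau}/(32C_1)$, the assumption implies $8^{-j-1}\le v^2\,\mathbb P(Z\le v)$. This proves the first claim. It also implies $\mathbb P(Z\le v)\ge e^{-d}$, so the second claim follows from (8). ∎

We now turn to the tools for the lower bounds. The following lemma is dual to Lemma 2. It reproduces the moments of a point mass by a signed measure carried away from that point.

**Lemma 5.** *Let $0<a\le R/3$ and $C_2\ge0$, let $d\ge1$ be an integer, and let $\Lambda\ge0$ be continuous on $[a,R]$. There is a signed measure $\mu$ on $\{a\le|v|\le R\}$ such that $\int A\,d\mu=A(0)$ for every polynomial $A$ of degree at most $2d$, and*
$$\int e^{C_2v^2-\Lambda(|v|)}\,|\mu|(dv)\le\exp\left\{a\left(\frac{3d}R+C_2R-\frac2\pi\int_a^R\frac{\Lambda(u)}{u^2}\,du\right)\right\}.\tag{10}$$

**Proof of Lemma 5.** Let $B$ be a polynomial of degree at most $d$, and put
$$\Theta(\zeta)=\frac{R^2+a^2}2-\frac{R^2-a^2}4(\zeta+1/\zeta),\qquad\zeta_0=\frac{R-a}{R+a}.$$
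Then $\Theta(\zeta_0)=0$, and $\zeta^dB(\Theta(\zeta))$ is a polynomial in $\zeta$. Write $\Theta(e^{\mathrm i\phi})=u^2$, so that $u$ increases from $a$ to $R$ as $\phi$ runs over $[0,\pi]$. A direct computation shows that the Poisson kernel at $\zeta_0$ equals $Ra/u^2$. Let $\varpi$ be the law of $u$ under the probability measure $Ra\,d\phi/(\pi u^2)$. By subharmonicity,
$$\log|B(0)|\le d\log(1/\zeta_0)+\int\log|B(u^2)|\,\varpi(du).$$
We have $\log(1/\zeta_0)\le3a/R$ and $\int u^2\varpi(du)=Ra$. Moreover,
$$\frac{d\phi}{du}=\frac{2u}{\sqrt{(u^2-a^2)(R^2-u^2)}}\ge\frac2R,$$
so $\varpi(du)\ge2a\,du/(\pi u^2)$. It follows that $|B(0)|$ is at most the right-hand side of (10) multiplied by $\max_{[a,R]}|B(u^2)|e^{\Lambda(u)-C_2u^2}$.

The Hahn–Banach and Riesz theorems then provide a measure on $[a,R]$ which satisfies (10) and reproduces the even polynomials of degree at most $2d$. Its symmetrization also reproduces the odd ones. ∎

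The last lemma describes a family of models in $\mathcal C$. Fix a continuously differentiable function $g$ with $g=0$ on $(-\infty,0]$, $0\le g'\le1$, and $g'=1$ on $[1,\infty)$.

**Lemma 6.** *Let $w_0\ge0$ and, for $w\in\mathbb R$,*
$$\log H(e^w|x')=(1-\omega(x'))w+\beta(x')g(w-w_0)+\chi(w,x').\tag{11}$$
*Suppose that $\omega$, $\beta$ and $\chi(w,\cdot)$ are $s$-Hölder with constant $1/10$, that $0\le\omega\le1/10$, and that $0\le\beta\le e^{\rho(w_0+2)}/10$. Suppose also that $\chi$ is continuously differentiable in $w$, vanishes for $w\le0$, and satisfies $|\chi|+|\partial_w\chi|\le e^{-2w}/100$. Then the model belongs to $\mathcal C$, with $\theta=1/(1-\omega+\beta)$.*

**Proof of Lemma 6.** Call $\Psi(w,x')$ the right-hand side of (11). Then $\Psi(0,x')=0$, $\partial_w\Psi\in[0.89,1.11]$, and the function $G(\cdot|x')$ from the proof of Lemma 1 is the inverse of $\Psi(\cdot,x')$.

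Let $w\ge0$ and $z=\Psi(w,x')$. Then $w/2\le z\le2w$, and $z\le w_0+2$ whenever $w\le w_0+1$. Hence
$$|\varepsilon(e^z|x')|=|1/\partial_w\Psi-\theta(x')|\le2\big(\beta(x')\mathbb I\{w\le w_0+1\}+e^{-2w}/100\big)\le e^{\rho z},$$
and (A.1) holds. Condition (A.2) follows from
$$|G(z|x')-G(z|x'')|\le2|\Psi(w,x')-\Psi(w,x'')|\le2(w/5+1/10)\|x'-x''\|^s.\qquad∎$$

### 4.2 Proofs of main results

**Proof of Proposition 1.** By the Cameron–Martin theorem [2], the law of $W$ given $X=x'$ is equivalent to the law of the noise, for every $x'\in E$. The conditional law of $X$ given $W$ is therefore almost surely equivalent to the law of $X$.

By (A.1), $cy^{1/\theta(x')}\le H(y|x')\le Cy^{1/\theta(x')}$ for $y\ge e^M$. With $\theta^*=\operatorname{ess\,sup}\theta(X)$ and $0<\theta'<\theta^*$, this gives
$$\mathbb P(\theta(X)>\theta'|W)\exp(-Cy^{1/\theta'})\le\mathbb P(Y>y|W)\le\exp(-cy^{1/\theta^*}).$$
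The first factor is almost surely positive. Let $y\to\infty$, and then $\theta'\uparrow\theta^*$ along a sequence. ∎

**Proof of Theorem 1.** Write $t=t_n$ and $\delta_n=t^\rho+Lr_n^s=L(h^s+r_n^s)$. The loss is bounded and $\mathbb P(\Omega_n^c)\le\eta\le t^\rho$. We may thus assume that $\delta_n$ is below a small constant, and work on $\Omega_n$. Expectations are taken with $\hat P$ held fixed.

For large $n$, we have $t\le N$, $R\le N$, $N^{-2}\le h\le1$ and $\lambda h^s=8M^2t^{1+\rho}\ge1$. Since $1+|\rho|(1-s)/s=|\rho|/\nu$, Lemma 2 gives
$$\deg Q\le Ct^{|\rho|/\nu}N^\tau L^{1+2\tau+1/s}=C\kappa^2N\le2k$$
for $\kappa$ small enough. Hence $\deg K\le4k$. By (8) and (9), $|K|_1\le J(k+1)(6D)^k\le\eta^{-1/2}$.

*Step 1: localization.* Let $\mathcal A(P)$ and $\mathcal B(P)$ be the numerator and the denominator in the definition of $r_n^2$. By Lemma 3 and (9), their empirical versions differ from them by at most $\eta^2\|P\|^2\le\eta\mathcal A(P)$. Also $r_n\le C$, as seen by taking $P=1$. It follows that $\mathcal A(\hat P)\le2r_n^2\mathcal B(\hat P)$ for large $n$. With $B:=\mathbb E\hat P^2(U)$, we obtain
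$$B\ge c\eta,\qquad\mathbb E\big(\hat P^2(U)\mathbb I\{|U|\le2r_n\}\big)\ge B/2.$$

Let $\mathcal G=\{\|X-x\|\le R\}\cap\{\|X-x\|\le|U|+h\}$. Markov's inequality and (A.3) with $p=NL^2$ give $\mathbb P(\mathcal G^c)\le2e^{-NL^2}$, which is eventually smaller than any power of $\eta$. By the Cauchy–Schwarz inequality and Lemma 3,
$$\mathbb E\big((|K(U)|+\hat P^2(U))\mathbb I_{\mathcal G^c}\big)\le\eta^3.\tag{12}$$
In particular, $\mathbb E(\hat P^2(U)\mathbb I_{\mathcal G_0})\ge B/4$, where $\mathcal G_0=\mathcal G\cap\{|U|\le2r_n\}$.

*Step 2: the weighted survival function.* On $\mathcal G$, we have $K(U)\ge0$. Hence
$$\bar F_K(y):=\mathbb E\big(K(U)\mathbb I_{\mathcal G}\bar F(y|X)\big)\big/\mathbb E\big(K(U)\mathbb I_{\mathcal G}\big)$$
is nonincreasing. By Lemma 2, its denominator lies between $(B/4)e^{-Ct\delta_n}$ and $B$.

Let $T\in[t/2,4t]$ and $y=q(e^{-T}|x)$, so that $TM^2(1+\log T)\le\lambda$. Lemmas 1 and 2 show that, on $\mathcal G$,
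$$Q(|U|)\bar F(y|X)\le\exp\{\lambda h^s-\lambda|U|^s-T+\lambda(|U|+h)^s\}\le e^{-T+2\lambda h^s}.$$
On $\mathcal G_0$, the quantity $\Delta$ of Lemma 1 is at most $C\delta_n\le1$, so the same lemmas give $Q(|U|)\bar F(y|X)\ge e^{-T-Ct\delta_n}$. Since $t\delta_n\ge1$, we conclude that
$$\big|\log\bar F_K(q(e^{-T}|x))+T\big|\le Ct\delta_n,\qquad T\in[t/2,4t].\tag{13}$$

*Step 3: inversion.* Since $t=o(\log(1/\eta))$, the denominator of $\bar F_K$ is at least $\eta^{3/2}$. By Lemma 3 and (12), its numerator and denominator are estimated within $2\eta^{5/2}$. Therefore
$$\sup_y|\hat{\bar F}_n(y|x)-\bar F_K(y)|\le C\eta=o(e^{-2t}).$$

For $T\in\{t,2t\}$, let $y_\pm=q(\exp(-T\mp C't\delta_n)|x)$. If $C'$ is large enough and $\delta_n$ is small enough, (13) gives $\bar F_K(y_-)\ge2e^{-T}$ and $\bar F_K(y_+)\le e^{-T}/2$. As $\bar F_K$ is monotone, $\hat q_n(e^{-T}|x)\in[y_-,y_+]$. By (A.1),
$$|\log\hat q_n(e^{-T}|x)-\log q(e^{-T}|x)|\le C\delta_n.$$
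Finally, (1) and (A.1) give $|\log q(e^{-2t}|x)-\log q(e^{-t}|x)-\theta(x)\log2|\le Mt^\rho$, which completes the proof. ∎

The lower bounds rely on Le Cam's two-point inequality. If two models give laws of one observation within total variation distance $1/(2n)$, then $\mathcal R_n$ is at least a quarter of the difference between their values of $\theta(x)$.

**Proof of Proposition 2.** We compare the standard exponential model, $\omega=\beta=\chi=0$ in (11), with two other models from Lemma 6.

In the first, $\omega=\chi=0$, $w_0=\log\log(2n)$ and $\beta=e^{\rho(w_0+2)}/10$. The two laws of $Y$ agree below $\log(2n)$, and give probability $1/(2n)$ to larger values.

In the second, $\beta=\chi=0$ and $\omega(x')=(v^s-\|x'-x\|^s)_+/10$. The two laws of $(X,Y)$ differ only on $\{\|X-x\|\le v\}$, which has probability at most $1/(2n)$. ∎

**Proof of Theorem 2.** We start from a model whose tails are lightest near $x$, modify it there, and hide the modification in the heavier tails of other curves. All models depend on $x'$ only through $u=\langle x'-x,e_1\rangle$. The symbols $R$ and $h$ are redefined for this proof.

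*Step 1: parameters.* If $\tau=0$, let $d=\lceil2N\rceil$ and $N_*=N$. Fix $R>0$ such that $eR^2\le\sigma^2$ and $f$ is positive and continuously differentiable on $[-2R,2R]$. If $\tau=1/2$, let $d=\lceil2\log n\rceil$, $R=\sigma\sqrt d/2$ and $N_*=\sqrt{\log n}$. In both cases $d/R+R\le CN_*$, and there is $C_2$ such that, for $|u|\le2R$,
$$1/f(u)\le Ce^{C_2u^2/4},\qquad|f'(u)|\le C(1+R)f(u).\tag{14}$$
For a large constant $C_3$, put
$$t_0=C_3N_*/L^2\ \text{ if }s=1,\qquad t_0=(C_3N_*L^{1/s-2})^{\nu/|\rho|}\ \text{ if }s<1.$$
Let $w_0=\log t_0$ and $h=(Lt_0^\rho)^{1/s}$. Then $t_0=o(\log n)$. Both $w_0/L$ and $\log(1/h)/L$ converge to positive limits that do not depend on $C_3$.

*Step 2: the local modification.* Define
$$\omega(u)=\tfrac1{10}\big((|u|\wedge1)^s-h^s\big)_+,\qquad\beta(u)=\tfrac1{10}(e^2t_0)^\rho(1-|u|/h)_+.$$
These functions satisfy the conditions of Lemma 6, and they are Lipschitz with constant $1/h$. Let $\bar F_0$ be the model (11) with this $\omega$ and with $\beta=\chi=0$, and let $H_0=-\log\bar F_0$. Let $\bar F_1$ be the model with these $\omega$ and $\beta$, and with $\chi=0$. Put
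$$\psi(w,u)=f(u)\big(\bar F_1(e^w|u)-\bar F_0(e^w|u)\big).$$
This function vanishes unless $|u|\le h$ and $w\ge w_0$. In that region, $\bar F_1\le\bar F_0=\exp(-e^w)$, so that
$$|\psi|+|\partial_w\psi|+|\partial_u\psi|\le Ch^{-1}e^{3w}\exp(-e^w).\tag{15}$$
Here and below, functions are Lipschitz in $u$, and $\partial_u$ is understood almost everywhere.

*Step 3: the compensating measure.* If $|v|\ge4h$ and $|u-v|\le h$, then $|v|/2\le|u|\le2|v|$ and $\omega(u)\ge(2^{-s}-4^{-s})(|v|\wedge1)^s/10$. Set
$$\Lambda(v)=c_1t_0\min(1,w_0v^s),$$
where $c_1\in(0,1)$ is small and depends only on $s$. For such $u,v$ and for $w\ge w_0$,
$$e^w-H_0(e^w|u)=e^w(1-e^{-\omega(u)w})\ge2\Lambda(|v|)e^{w-w_0}\ge\Lambda(|v|)+\Lambda(h)(1+w-w_0).\tag{16}$$
For large $n$, we have $\Lambda(h)=c_1w_0Lt_0^{1+\rho}\ge cL^2$ and
$$\int_{4h}^R\frac{\Lambda(u)}{u^2}\,du\ge c_1t_0w_0\int_{4h}^{w_0^{-1/s}}u^{s-2}\,du.$$
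The right-hand side is at least $ct_0L^2$ if $s=1$, and at least $ct_0Lh^{s-1}=ct_0^{|\rho|/\nu}L^{2-1/s}$ if $s<1$. In both cases it is at least $cC_3N_*$, with $c$ independent of $C_3$.

For $C_3$ large enough, Lemma 5 with $a=4h$ therefore provides a signed measure $\mu$ on $\{4h\le|v|\le R\}$ such that $\delta_0-\mu$ annihilates the polynomials of degree at most $2d$, and
$$\int e^{C_2v^2-\Lambda(|v|)}\,|\mu|(dv)\le1.\tag{17}$$
Here $\delta_0$ is the unit mass at 0. In particular, $|\mu|(\mathbb R)\le e^{t_0}=n^{o(1)}$.

*Step 4: the alternative model.* Let
$$\zeta(w,u)=\frac1{f(u)\bar F_0(e^w|u)}\int\psi(w,u-v)\,\mu(dv),$$
with $\zeta=0$ for $|u|>R+h$. This function vanishes for $|u|\le3h$ and for $w\le w_0$. Define $\bar F_2(e^w|u)=\bar F_1(e^w|u)(1-\zeta(w,u))$. Since $\bar F_1=\bar F_0$ wherever $\zeta\ne0$,
$$f\cdot\big(\bar F_2(e^w|\cdot)-\bar F_0(e^w|\cdot)\big)=\psi(w,\cdot)*(\delta_0-\mu).\tag{18}$$

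For $w\ge w_0$ and $|u|\le2R$, the logarithmic derivatives of $f(u)\bar F_0(e^w|u)$ in $u$ and $w$ are bounded by $C(1+R)h^{-1}e^{2w}$. Combining (14)–(17), we get
$$|\zeta|+|\partial_w\zeta|+|\partial_u\zeta|\le C(1+R)h^{-2}e^{5w}\exp\{-\Lambda(h)(1+w-w_0)\}.$$
Now $(1+R)h^{-3}e^{8w_0}\le e^{CL}$, while $\Lambda(h)\ge cL^2$. The right-hand side is thus $o(1)\,he^{-3w}$, uniformly in $w\ge w_0$.

Hence $\bar F_2$ has the form (11), with
$$\chi(w,u)=\log\left(1-\frac{\log(1-\zeta(w,u))}{H_0(e^w|u)}\right),\qquad|\chi|+|\partial_w\chi|+|\partial_u\chi|=o(1)\,e^{-2w}.$$
In particular, $\chi(w,\cdot)$ is $s$-Hölder with constant $o(1)$. By Lemma 6, both $\bar F_0$ and $\bar F_2$ are models in $\mathcal C$. Their coefficients at $x$ are $1$ and $1/(1+\beta(0))$, which differ by at least $ct_0^\rho$.

*Step 5: comparison of the observed laws.* By (18), the two densities of $(V,\log Y)$ differ by $-\partial_w\psi(w,\cdot)*(\delta_0-\mu)$, where $\iint|\partial_w\psi|\le2$. By (A.4), the other coordinates of $X$ are independent of $(V,Y)$ in both models.

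In scheme (W), let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The total variation distance between the two laws of $(W,Y)$ is at most $\|(\delta_0-\mu)*\phi_\sigma\|_1$. Expanding $\phi_\sigma(\cdot-v)/\phi_\sigma$ in Hermite polynomials and using the Cauchy–Schwarz inequality gives
$$\|(\delta_0-\mu)*\phi_\sigma\|_1^2\le\sum_{j>2d}\frac{(\int v^j\,d\mu)^2}{\sigma^{2j}j!}\le n^{o(1)}\sum_{j>2d}\left(\frac{eR^2}{\sigma^2j}\right)^j\le n^{-4+o(1)}.$$

In scheme (S), let each observed value be $\pm\sigma$ with conditional probabilities $(1\pm X(S_l)/\sigma)/2$. The errors are then centred, with variance at most $\sigma^2$. For fixed values of the other coordinates of $X$, the likelihood of $W$ is a polynomial in $V$ of degree at most $m=N\le2d$. The two laws of $(W,Y)$ therefore coincide.

In both schemes, Le Cam's inequality gives $\mathcal R_n\ge ct_0^\rho$. The two stated bounds follow from the definition of $t_0$. ∎

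**Proof of Proposition 3.** For (i) and (ii), apply Lemma 4 to $Z=|U|\le\|X-x\|$ with $d=\lfloor\kappa'N\rfloor$, where $0<\kappa'\le\kappa$. Its condition holds with $v=CLN^{-(1-\tau)}$ in case (i), and with $v=CN^{-(1-\tau)/(1+\gamma)}$ in case (ii). If $\kappa'$ is small, the polynomial $P(u)=A(|u|)$ satisfies
$$\|P\|^2\le(CD)^d\,\mathbb EP^2(U)\le\eta^{-1/2}\,\mathbb EP^2(U).$$
Hence $r_n^2\le Cv^2+\eta^{1/2}$.

For (iii), let $J_0=\lfloor N/L^2\rfloor\le D$ and $d_j=\lfloor J_0/j\rfloor$ for $j\le J_0$. The variables $Z_j'=|Z_j-z_j|/\sqrt L$ satisfy the moment condition of Lemma 4 with a common constant. They also satisfy $\mathbb P(Z_j'\le v)\ge N^{-C}$ for $v\ge1/N$. The lemma thus provides polynomials $A_j$ for $d=d_j$ and $v=C'Ld_j^{\tau-1}$. When this $v$ exceeds 1, its conclusions hold with $A_j=1$.

Let $P(u)=\prod_{j\le J_0}A_j(u_j/(a_j\sqrt L))$. Its degree is at most $\sum_jd_j=O(N/L)$. By independence, $\|P\|^2\le e^{O(N)}\mathbb EP^2(U)$, and
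$$r_n^2\le CL^3\sum_{j\le J_0}a_j^2(j/J_0)^{2(1-\tau)}+C\sum_{j>J_0}a_j^2\log(j+1)+\eta^{1/2}\le CL^4J_0^{-2\min(b,1-\tau)}.\qquad∎$$

**Proof of Corollary 1.** In each of the three cases, Proposition 3 gives $Lr_n=o(N^\rho)$. Theorems 1 and 2 then show that $\mathcal R_n\asymp(L^2/N)^{|\rho|}$, and that (5) attains this rate. It remains to substitute the value of $N$. ∎

**Proof of Corollary 2.** Since $\nu\le s$, the upper bound follows from Theorem 1 and Proposition 3(iii). Theorem 2 gives the lower bound $(\log n)^{-(1-\tau)\nu}$ up to a power of $\log\log n$.

For the other term, let $j=\lceil\log(2n)\rceil$. The density of $(Z_1,\dots,Z_j)$ is at most 1. Thus $\varphi_x(v)$ is at most the volume of a ball of radius $Cvj^{b+1/2}$ in $\mathbb R^j$, which is at most $(C'vj^b)^j$. For $v=cj^{-b}$ with $c$ small, this is at most $1/(2n)$. Proposition 2 then yields $\mathcal R_n\ge c(\log n)^{-sb}$. ∎
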